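# Sharp Thresholds for Continuous Error Bounds and Connected Solution Sets in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an $L$-Lipschitz function on a real Hilbert space. Suppose that $S=\{f\le0\}$ is nonempty and that outside $S$ the function has a Gâteaux derivative of norm at least $1$. A theorem of Wu and Ye gives the error bound $d_S\le f_+$. We show that if $L<\sqrt2$, then for each $\nu>(2-L^2)^{-1/2}$ some continuous retraction onto $S$ moves every point $x$ by at most $\nu f(x)_+$. If $L$ is less than the golden ratio $\varphi$, then $S$ is connected. In every infinite-dimensional Hilbert space all three constants are best possible. In particular, $S$ can be noncontractible for any $L>\sqrt2$ and disconnected for any $L>\varphi$. The two endpoint cases are left undecided.

**AMS subject classifications.** 49J52, 90C31, 46G05, 54C15

**Key words.** error bounds, Gâteaux derivative, strong slope, retraction, connectedness

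## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R$ be Lipschitz of rank $L$, and assume that the solution set
$$S:=\{x\in H: f(x)\le0\}$$
is nonempty. A *global error bound* is an estimate $d_S(x)\le\mu f(x)_+$ valid on $H$. We say that $f$ has a *continuous error bound with constant $\nu$* if there is a continuous map $R:H\to S$ such that
$$\|R(x)-x\|\le\nu f(x)_+\qquad\forall x\in H.$$
Such a map restores feasibility in a stable way. It is a retraction, so its existence makes $S$ contractible.

Ioffe [10] derived error bounds from a lower bound on the norms of the Clarke subgradients outside $S$. Wu and Ye [16, Theorem 3.1] showed that any subdifferential with the fuzzy sum rule and three elementary properties will do. This covers differentiable functions whose derivative is discontinuous [16, Corollary 3.2]. A proximal subgradient must equal the Gâteaux derivative when the latter exists, so their theorem gives $d_S\le f_+$ under the condition
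$$f\text{ is Gâteaux differentiable and }\|\nabla f\|\ge1\text{ on }H\setminus S.\tag{G}$$
Later work characterized error bounds by slopes [1, 5]. Slope conditions alone do not make $S$ connected, as the two-point solution set in [16, Example 3.1] shows. We ask how far the conclusion of Wu and Ye can be improved under (G).

Two lines of earlier work bear on this question. The first constructs continuous descent from hypotheses that are stable under small changes of the point. These include Clarke's subdifferential [3], norm-to-weak* continuity of the derivative [9], and the weak slope [4]. Similarly, Ekeland's surjection theorem for Gâteaux differentiable maps [7] asserts no continuous selection, and Ekeland and Séré [8] obtain one under a further hypothesis.

The second line draws topological conclusions from the ratio of an upper and a lower bound, as in John's injectivity theorems [12]. The work closest to ours concerns real-valued Lipschitz quotient maps [2, 15]. On the Euclidean plane, Maleva [13] found the sharp bound for the number of components of a level set, and a second component becomes possible at the ratio $\sqrt2$.

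Under (G) there turn out to be two different thresholds.

| Property | Holds for every $H$ if | Can fail, when $\dim H=\infty$, if |
|---|---|---|
| continuous error bound | $L<\sqrt2$ | $L>\sqrt2$ |
| $S$ is connected | $L<\varphi=(1+\sqrt5)/2$ | $L>\varphi$ |

For $1<L<\sqrt2$ and $\dim H=\infty$, the infimum of the constants $\nu$ that work for all $f$ is exactly $(2-L^2)^{-1/2}$. We know of no earlier determination of these thresholds or of this constant. We do not decide whether the first property holds at $L=\sqrt2$ or the second at $L=\varphi$. We claim no optimality for the smaller class of Fréchet differentiable functions.

Section 2 introduces two-sided slope bounds and derives an approximate Jensen inequality. Section 3 proves the positive results. Section 4 gives a method for removing the critical point of a saddle by a Gâteaux differentiable modification on a bounded set. Section 5 applies it to construct the examples.

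Below, $\nabla$ denotes the Gâteaux gradient and "homogeneous" means positively homogeneous of degree one. A Lipschitz Gâteaux differentiable function is Hadamard differentiable, so the chain rule applies when it is composed with a $C^1$ map.

## 2. Two-sided slope bounds

The strong slope of $f$ at $x$ is
$$\operatorname{sl}f(x):=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\|x-y\|}.$$

**Definition 2.1.** Let $0<a\le L$ and $0\le b\le L$. An $L$-Lipschitz function $f$ with $S\ne\emptyset$ has *type $(a,b,L)$* if $\operatorname{sl}f\ge a$ and $\operatorname{sl}(-f)\ge b$ on $H\setminus S$.

*Example 2.1.* Condition (G) implies type $(1,1,L)$.

*Example 2.2.* Let $\partial_\omega$ be a subdifferential in the sense of [16, Definition 2.1]. Suppose that outside $S$ all elements of $\partial_\omega f$ have norm at least $a$, and all elements of $\partial_\omega(-f)$ have norm at least $b$. Then $f$ has type $(a,b,L)$. Indeed, if $x\notin S$ and $\operatorname{sl}f(x)<a'<a$, then $x$ locally minimizes $f+a'\|\cdot-x\|$. The fuzzy sum rule then gives a subgradient of norm less than $a$ at a nearby point. The same argument applies to $-f$.

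*Example 2.3.* The function $|1-|x||$ of [16, Example 3.1] has type $(1,0,1)$.

Replacing $f$ by $f_+$ preserves $S$, the type, and (G). In this section and the next we therefore assume $f\ge0$. The first lemma is the standard decrease principle.

**Lemma 2.2.** *Let $f$ have type $(a,b,L)$, and let $f(x)>0$. Then*
$$\sup_{\|y-x\|\le t}f(y)\ge f(x)+bt\quad(t>0),\qquad \inf_{\|y-x\|\le t}f(y)\le f(x)-at\quad\Big(0<t\le \frac{f(x)}a\Big).$$

*Proof.* If the first inequality fails, the supremum is at most $f(x)+b't'$ for some $0<b'<b$ and $0<t'<t$. Ekeland's principle [6], applied to $-f$ on the closed ball, gives a point $y$ with $\|y-x\|\le t'$, $f(y)\ge f(x)$, and $\operatorname{sl}(-f)(y)\le b'$. This is a contradiction. If the second inequality fails, then $f>0$ on the ball, and the same argument applies to $f$. ∎

**Lemma 2.3.** *Let $f$ have type $(a,b,L)$, and put $\kappa=\sqrt{L^2-b^2}$. For every finite convex combination $z=\sum\lambda_iy_i$,*
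$$f(z)\le\sum\lambda_if(y_i)+\kappa\Big(\sum\lambda_i\|y_i-z\|^2\Big)^{1/2}.$$

*Proof.* We may assume $f(z)>0$. Put $v^2=\sum\lambda_i\|y_i-z\|^2$ with $v\ge0$. Since $\sum\lambda_i\|y-y_i\|^2=\|y-z\|^2+v^2$, every $y$ with $\|y-z\|\le t$ satisfies
$$f(y)\le\sum\lambda_if(y_i)+L\sqrt{t^2+v^2}.$$
By Lemma 2.2, the right side is at least $f(z)+bt$. Finally, $\inf_{t>0}\big(L\sqrt{t^2+v^2}-bt\big)=\kappa v$. ∎

## 3. Sufficient conditions for retractions and connectedness

The first proof combines Lemma 2.3 with the averaging and iteration that Michael used for paraconvex sets [14].

**Theorem 3.1.** *Let $f$ have type $(a,b,L)$ with $a^2+b^2>L^2$. Then $f$ has a continuous error bound with any constant*
$$\nu>(a^2+b^2-L^2)^{-1/2}.$$
*In particular, under (G) with $L<\sqrt2$, any $\nu>(2-L^2)^{-1/2}$ will do.*

*Proof.* Put $a'=(\kappa^2+\nu^{-2})^{1/2}$, so that $\kappa<a'<a$, and let $t(x)=f(x)/a$. By Lemma 2.2, the open sets
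$$U_y=\{x\notin S:\ \|y-x\|<t(x),\ f(y)<f(x)-a't(x)\},\qquad y\in H,$$
cover $H\setminus S$. Take a locally finite partition of unity $(\lambda_y)$ subordinate to this cover. Define $Tx=\sum\lambda_y(x)y$ outside $S$ and $Tx=x$ on $S$. Since $\|Tx-x\|\le t(x)$, the map $T$ is continuous on $H$.

Fix $x\notin S$ and write $t=t(x)$, $d=\|Tx-x\|$. Then $\sum\lambda_y(x)\|y-Tx\|^2\le t^2-d^2$. Lemma 2.3 and the Cauchy–Schwarz inequality give
$$f(x)-f(Tx)\ge a't-\kappa\sqrt{t^2-d^2}\ge\max\{(a'-\kappa)t,\ d/\nu\}.$$
Hence $f(T^nx)\le\big(1-(a'-\kappa)/a\big)^nf(x)$ and
$$\|T^{n+1}x-T^nx\|\le\nu\big(f(T^nx)-f(T^{n+1}x)\big).$$
The iterates converge locally uniformly, and their limit is the required map $R$. ∎

*Remark 3.1.* Ioffe's condition can fail under these hypotheses. On $\mathbb C$, for small $\epsilon>0$, the function $1+\operatorname{Re}(ze^{i\epsilon\log|z|})$ has type $\big((1+\epsilon)^{-1},(1+\epsilon)^{-1},1+\epsilon\big)$. Its Clarke subdifferential at the infeasible point $0$ contains $0$.

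*Remark 3.2.* Without differentiability, nothing survives at $\sqrt2$. For any nonempty closed $A\subseteq H$, the function $d_A(x)+|q|$ on $H\oplus\mathbb R$ has type $(1,1,\sqrt2)$ and solution set $A\times\{0\}$.

Condition (G) contains more than the two slope bounds: it supplies directions of ascent and descent that are opposite to each other. This keeps $S$ connected beyond $\sqrt2$.

**Theorem 3.2.** *Let $f$ be $L$-Lipschitz and satisfy (G), with $S\ne\emptyset$ and $1\le L<\varphi$. Then $S$ is connected.*

*Proof.* Put $\kappa=\sqrt{L^2-1}$. The inequality $L<\varphi$ says that $\kappa^2<L$. We can therefore choose $0<a<a'<1$ with
$$\delta:=a-\kappa\sqrt{1-a^2/L^2}>0.$$
Let $D(x)=\{y: f(y)+a'\|y-x\|\le f(x)\}$, and let $\Gamma(x)$ be the connected component of $x$ in $D(x)$. Both sets are closed, and $y\in D(x)$ implies $D(y)\subseteq D(x)$.

The set $\Gamma(x)$ meets $S$. Indeed, Ekeland's principle gives $y\in\Gamma(x)$ with $D(y)\cap\Gamma(x)=\{y\}$. If $f(y)>0$, a short segment from $y$ in the direction $-\nabla f(y)$ lies in $D(y)$, and hence in $\Gamma(x)$. This is impossible.

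Suppose that $S$ is the union of disjoint nonempty closed sets $S_1,S_2$. Let $A_i$ be the closure of $\{x:\Gamma(x)\cap S_i\ne\emptyset\}$. Then $S_i\subseteq A_i$ and $A_1\cup A_2=H$, so $B:=A_1\cap A_2$ is nonempty. Since $d_{S_i}\le f/a'$ on $A_i$, the set $B$ misses $S$. By Ekeland's principle there is $x\in B$ with
$$f(y)\ge f(x)-\tfrac\delta2\|y-x\|\qquad\forall y\in B.\tag{3.1}$$
Let $w=\nabla f(x)/\|\nabla f(x)\|$. Choose $0<t<d_S(x)$ so small that
$$f(x+tw)\ge f(x)+at,\qquad f(x-tw)\le f(x)-at.\tag{3.2}$$

We claim that for $i=1,2$ there is a point $y_i$ with
$$y_i\in A_i,\qquad\|y_i-x\|=t,\qquad f(y_i)\le f(x)-at.\tag{3.3}$$
Take $x_i$ such that $\Gamma(x_i)$ meets $S_i$ and $(L+1)\|x_i-x\|\le(a'-a)t$. Every $y\in\Gamma(x_i)$ with $\|y-x\|\ge t$ satisfies $f(y)\le f(x)-a\|y-x\|$, so it lies outside $B$ by (3.1). The closed set
$$E=\Gamma(x_i)\cap A_i\cap\{y:\|y-x\|\ge t\}$$
contains a point of $S_i$ and does not contain $x_i$. If it missed the sphere $\|y-x\|=t$, it would equal $\{y\in\Gamma(x_i)\setminus A_{3-i}:\|y-x\|>t\}$. It would then also be open in the connected set $\Gamma(x_i)$, which is impossible. This proves (3.3).

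By (3.2) and (3.3), $\|y_i-x-tw\|\ge2at/L$. With $y_0=x-tw$, the parallelogram law gives
$$\|y_i-y_0\|\le2t\sqrt{1-a^2/L^2}.$$
By Lemma 2.3, on the segment $[y_0,y_i]$ we have
$$f\le f(x)-at+\tfrac\kappa2\|y_i-y_0\|\le f(x)-\delta t.$$
These segments lie within distance $t$ of $x$, so they miss $B$ by (3.1). But their union is connected and meets both $A_1$ and $A_2$, so it must meet $B$. ∎

## 4. Filling in a saddle

Fix $\Lambda\in\{\sqrt2,\varphi\}$, put $m=\sqrt{\Lambda^2-1}$, and fix $0<\delta<1/4$. The parameter $\sigma>0$ will be small in terms of $\delta$. All constants implied by $O(\sigma)$ are absolute.

Let $Q=\ell_2$ and $Z_j=Q\oplus\mathbb R^j$ for $j\ge1$. For $z=(q,y)\in Z_j$, define
$$\rho=(\|q\|^2+\sigma^2\|y\|^2)^{1/2},\qquad\tau=(\|y\|^2+\sigma^2\|q\|^2)^{1/2},\qquad s_j=\rho-m\tau.$$
Thus $s_j$ is a version of $\|q\|-m\|y\|$ that is smooth away from $0$.

For $z\ne0$, the vectors $\nabla\rho$ and $\nabla\tau$ have norm at most $1$, and their inner product lies in $[0,\sigma]$. Moreover, $\|\nabla\rho\|\ge1-\sigma$ where $\rho\ge\tau$, and $\|\nabla\tau\|\ge1-\sigma$ where $\tau\ge\rho$. Consequently, if $A,B\in[0,2]$ and $\xi$ is orthogonal to $Z_j$ in a larger Hilbert space, then
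$$\|\xi\|^2+\min\{A,B\}^2-O(\sigma)\le\|\xi+A\nabla\rho-B\nabla\tau\|^2\le\|\xi\|^2+A^2+B^2.\tag{4.1}$$

**Definition 4.1.** A *filling* of $s_j$ is an everywhere Gâteaux differentiable function $g:Z_j\to\mathbb R$ that equals $s_j$ outside a bounded set and satisfies $\sup\|\nabla g\|<\Lambda+\delta$. Let $\beta_j$ be the supremum of $\inf\|\nabla g\|$ over all fillings.

Fillings exist: multiply $s_j$ by a slowly varying smooth function of $\log\|z\|$ that passes from $0$ to $1$. Hence $0\le\beta_j\le\Lambda+\delta$. Our aim is to reach $\beta_j\ge1-\delta$.

The next lemma creates a derivative at one point. It uses an infinite-dimensional form of John's slow spiral [11].

**Lemma 4.2.** *Let $X$ be a separable Hilbert space and $h:X\to\mathbb R$ be Lipschitz. Suppose that $h$ is Gâteaux differentiable with $\beta\le\|\nabla h\|\le L$ on $X\setminus\{0\}$. Suppose also that on a closed infinite-dimensional subspace $W$, it agrees near $0$ with a linear functional $\ell$ of norm at least $\beta$. Then for each $\epsilon\in(0,1)$ there is an everywhere Gâteaux differentiable function $\tilde h$, equal to $h$ outside the unit ball, with*
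$$(1-\epsilon)\beta\le\|\nabla\tilde h\|\le(1+\epsilon)L.$$

*Proof.* Take orthonormal bases $(e_n)$ of $X$ and $(w_n)$ of $W$. We construct a smooth path of orthogonal operators $U(t)$ with $\|U'(t)\|\le\epsilon$, starting from $U(t)=I$ for $t\ge0$ and moving backward in time. Suppose that $Ue_i=w_i$ for $i<n$. Both $Ue_n$ and $w_n$ are orthogonal to $w_1,\dots,w_{n-1}$. On a sufficiently long next interval, rotate $Ue_n$ to $w_n$ in a plane orthogonal to those vectors. As $t\to-\infty$, the operators $U(t)$ converge strongly to the isometry $J:X\to W$ given by $Je_n=w_n$.

Put $\Phi(x)=U(\log\|x\|)x$, $\Phi(0)=0$, and $\tilde h=h\circ\Phi$. For $x\ne0$, the operator $D\Phi(x)$ is within $\epsilon$ of an orthogonal operator, which gives the bounds there. For fixed $v$ and real $t\to0$,
$$\tilde h(tv)=h(tJv)+o(t)=t\,\ell(Jv)+o(t).$$
So the derivative at $0$ is $\ell\circ J$, whose norm is $\|\ell\|\in[\beta,L]$. ∎

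To use this lemma, we deform the saddle until it is linear on such a subspace. The deformation will have singularities along a cone $M$, and we repair them by inserting a given filling in the directions normal to $M$. A nonzero slope along $M$ then makes the new filling better than the old one.

Let $V$ be a separable infinite-dimensional Hilbert space and $X=V\oplus Z_j$. Write $x=(v,q,y)$, $r=\|x\|$, and $\hat v=v/\|v\|$. Fix $\theta\in[0,5\sigma^2]$, with $\theta=0$ unless $j=1$, and set
$$z(x)=\Big(q,\frac{y+r\sin\theta}{\cos\theta}\Big),\qquad P(x)=r(\hat v\cos\theta,\,0,\,-\sin\theta),$$
$$M=\{x\ne0:z(x)=0\},\qquad N(\epsilon)=\{x\ne0:\|z(x)\|\le\epsilon r\}.$$
Direct differentiation gives the following facts.

- The operator $Dz$ is within $O(\sigma)$ of the orthogonal projection onto $Z_j$.
- At $x\in M$, the adjoint $Dz(x)^*$ maps $Z_j$ isometrically onto the normal space of $M$. For $j=1$, that space is spanned by $Q$ and $(\hat v\sin\theta,0,\cos\theta)$.
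- At $x\in M$, the operator $DP(x)$ is the orthogonal projection onto the tangent space.
- For small $\epsilon$, the map $P$ retracts $N(\epsilon)$ onto $M$, and $\|x-P(x)\|=O(\|z(x)\|)$. The values of $Dz$ and $DP$ at $x$ and at $P(x)$ differ by $O(\epsilon)$.

On $X$, the functions $\rho,\tau$ and the vectors $\nabla\rho,\nabla\tau\in Z_j$ are evaluated at $z(x)$.

**Definition 4.3.** Identify $X$ isometrically with some $Z_{j'}$. Let $(F_t)_{0\le t\le1}$ be a jointly continuous family of homogeneous functions on $X$. Assume that it is $C^1$ in $(t,x)$ where $z(x)\ne0$, that its restriction to $[0,1]\times M$ is $C^1$, and that $\partial_tF_t/r$ is bounded. Denote the gradient of $F_t|_M$ by $\eta_t$. The family is an *admissible path with constant $c>0$* if the following hold for some $\epsilon_0>0$.

(P1) $1-O(\sigma)\le\|\nabla F_t\|\le\Lambda+O(\sigma)$ where $z(x)\ne0$.

(P2) $\|\eta_t\|\ge c$, and $F_t|_M$ depends only on $t$, $r$, and finitely many fixed coordinates of $v$.

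(P3) For each $t$ and $x\in N(\epsilon_0)\setminus M$ there are $A,B\in[0,2]$ such that, with $\eta=\eta_t(P(x))$,
$$\nabla F_t(x)=\eta+A\nabla\rho-B\nabla\tau+O(\sigma),\qquad\|\eta\|^2+\min\{A,B\}^2\ge1-O(\sigma).$$

(P4) $F_1=s_{j'}$ and $\|\eta_1\|\ge1-O(\sigma)$. The function $F_0$ is linear, with norm at least $1-O(\sigma)$, on a closed infinite-dimensional subspace $W$ disjoint from $N(\epsilon_0)$.

**Proposition 4.4.** *If $\sigma$ is small enough in terms of $\delta$ and an admissible path with constant $c$ exists, then*
$$\beta_{j'}\ge\min\big\{1-\delta,\ (\beta_j^2+c^2/8)^{1/2}\big\}.$$

*Proof. Step 1: running through the path slowly.* Put $F(x)=F_{t(\log r)}(x)$, where the smooth function $t(\cdot)$ equals $0$ near $-\infty$ and $1$ near $+\infty$. Choose it to vary so slowly that its contribution to the gradient, both off $M$ and along $M$, is at most $\min\{\sigma,c/2\}$.

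Then (P1) and (P3) hold for $F$, and the gradient $\eta$ of $F|_M$ satisfies $\|\eta\|\ge c/2$. Also $F=F_0$ near $0$, and $F=s_{j'}$ for $r\ge r_0/2$, for some $r_0$. Since $M$ lies in a subspace of infinite codimension, (P1) shows that $F$ is Lipschitz of rank $\Lambda+O(\sigma)$. The same number bounds $\|\eta\|$.

*Step 2: inserting a filling.* Let $g$ be a filling of $s_j$. Choose $\beta\in[0,1]$ and $L_g\in[\Lambda,\Lambda+\delta)$ with $\beta\le\|\nabla g\|\le L_g$. After rescaling, we may assume $g=s_j$ outside the ball of radius $1/2$. On $M$ put
$$\lambda_0=\big(1-\|\eta\|^2/\Lambda^2\big)_+^{1/2}.$$
By (P2), this is a continuous function of $\log r$ and finitely many coordinates of $x/r$. It is independent of $r$ for small and for large $r$. It can therefore be approximated uniformly, as closely as we wish, by a smooth $\lambda:M\to[0,1]$ with $r\|\nabla\lambda\|$ bounded.

For small $\epsilon>0$, define on $N(2\sqrt\epsilon)$
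$$G(x)=F(P(x))+\lambda(P(x))\,\epsilon r\,g(\zeta),\qquad\zeta=\frac{z(x)}{\epsilon r}.$$
This function is Gâteaux differentiable. In the rest of the proof, $o(1)$ is uniform in $x$ as $\epsilon\to0$ with all earlier choices fixed, and $C$ is independent of $\epsilon$.

Differentiating $\epsilon r$ contributes $\lambda\epsilon\big(g(\zeta)-\langle\nabla g(\zeta),\zeta\rangle\big)\nabla r$. This is $o(1)$, since the bracket vanishes for $\|\zeta\|\ge1$ by homogeneity. Differentiating $\lambda\circ P$ contributes at most $C\sqrt\epsilon$. Thus
$$\nabla G(x)=\eta+\lambda\,Dz^*\nabla g(\zeta)+o(1),\tag{4.2}$$
where $\eta$, $\lambda$, and $Dz$ are evaluated at $P(x)$. The two main terms are exactly orthogonal, so no $O(\sigma)$ error enters the identity
$$\|\nabla G\|^2=\|\eta\|^2+\lambda^2\|\nabla g(\zeta)\|^2+o(1).$$
Since $\Lambda^2\ge2$ and $\beta\le1$, we have
$$\beta^2+\frac{c^2}8\le\beta^2+\frac{\|\eta\|^2}2\le\|\eta\|^2+\lambda_0^2\|\nabla g(\zeta)\|^2\le\max\{L_g^2,\|\eta\|^2\}.\tag{4.3}$$
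So $\|\nabla G\|^2$ obeys the outer bounds in (4.3) up to an arbitrarily small error.

*Step 3: gluing.* Choose smooth functions $\omega_1,\omega_2$ with values in $[0,1]$. Let $\omega_1=1$ on $(-\infty,r_0]$ and $\omega_1=0$ on $[2r_0,\infty)$. Let $\omega_2=0$ on $(-\infty,1/2]$ and $\omega_2=1$ on $[1,\infty]$. Put
$$\omega=\omega_1(r)\,\omega_2\Big(\frac{\log(\|z(x)\|/r)}{\log\epsilon}\Big),\qquad h=F+\omega(G-F),$$
with $h=F$ outside $N(\sqrt\epsilon)$. Then $h$ is continuous, and it is Gâteaux differentiable away from $0$.

We have $|G-F|\le C(\|z\|+\epsilon r)$. The gradient of the first factor of $\omega$ is at most $C/r$. That of the second vanishes on $N(\epsilon)$ and is at most $C/(\|z\|\,|\log\epsilon|)$ elsewhere. Hence
$$\nabla h=(1-\omega)\nabla F+\omega\nabla G+o(1).$$
By convexity of the norm, $\sup\|\nabla h\|<\Lambda+\delta$ once the errors are small. For the lower bound there are four regions.

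- Outside $N(\sqrt\epsilon)$, property (P1) gives $\|\nabla h\|\ge1-O(\sigma)$.
- In $N(\epsilon)$ with $r<r_0$, we have $h=G$, and (4.3) applies.
- In $N(\sqrt\epsilon)\setminus N(\epsilon)$, we have $\nabla g(\zeta)=\nabla\rho-m\nabla\tau$. Since $\|\eta\|^2+\lambda_0^2\ge1$, formula (4.2) has the form in (P3) with $(A,B)=(\lambda,m\lambda)$. That form is preserved by convex combinations with the same $\eta$. The vector $\eta$ is within $O(\sigma)$ of $V$, so (4.1) gives $\|\nabla h\|\ge1-O(\sigma)$.
- In $N(\epsilon)$ with $r\ge r_0$, the function $F$ is smooth and $\|\eta\|\ge1-O(\sigma)$. By (P3), continuity, and (4.2), both $\nabla F$ and $\nabla G$ have component $\|\eta\|+O(\sigma)$ along $\eta$. Again $\|\nabla h\|\ge1-O(\sigma)$.

For $\sqrt\epsilon<\epsilon_0$, we have $h=F_0$ on $W$ near $0$. Lemma 4.2 now turns $h$ into a filling of $s_{j'}$, with an arbitrarily small further loss. Let the errors tend to zero and let $\beta$ approach $\min\{\beta_j,1\}$. ∎

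## 5. Sharpness of the conditions

We construct two admissible paths. Both use the function
$$k_\psi(a,b)=\max_{0\le\chi\le\psi}(a\sin\chi+b\cos\chi),\qquad a,b\ge0,\quad0<\psi\le\pi/2.$$
With $\vartheta=\arctan(a/b)\in[0,\pi/2]$, the maximizer is $\chi=\min\{\psi,\vartheta\}$, and
$$k_\psi(a,b)=\sqrt{a^2+b^2}\,\cos\big((\vartheta-\psi)_+\big).$$
Thus $k_\psi$ is $C^1$ in all its arguments for $(a,b)\ne0$, with gradient $(\sin\chi,\cos\chi)$ in $(a,b)$. It equals $\sqrt{a^2+b^2}$ when $a/b$ is small.

The paths are described in pieces. They are joined after reparametrizing each piece to be constant near its ends.

**Lemma 5.1.** *For $\Lambda=\varphi$ and small $\sigma$, there is an admissible path with $j=j'=1$.*

*Proof.* Here $m^2=\varphi$, so $\varphi^{-2}+m^{-2}=1$. Identify $X=(V\oplus Q)\oplus\mathbb R$ with $Z_1$. Take $\sin\theta=4\sigma^2$, fix a unit vector $e\in V$, and write $p=\langle e,v\rangle$. With $k=k_\psi(\|v\|,\rho)$, put
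$$F^{t,\psi}=\max_{0\le u\le t}\big\{u(m\tau-\varphi p)+(1-u^2)k\big\}-m\tau.$$
Move $(t,\psi)$ from $(1,\sigma^2)$ to $(0,\sigma^2)$, and then to $(0,\pi/2)$. As a third piece, interpolate linearly from $F^{0,\pi/2}$ to the saddle $s_1$ of $X$.

*The first two pieces.* The quotient $k/r$ is bounded below by a positive number depending on $\sigma$. With $D=m\tau-\varphi p$, the maximum equals
$$k+\frac{D_+^2-(D-2tk)_+^2}{4k},$$
and it is attained at $u=\min\{t,D_+/(2k)\}$. This gives the required regularity, and
$$\nabla F^{t,\psi}=\xi+A\nabla\rho-B\nabla\tau+O(\sigma),$$
$$\xi=-\varphi ue+(1-u^2)\hat v\sin\chi,\qquad A=(1-u^2)\cos\chi,\qquad B=m(1-u).$$
On the first piece $\chi\le\sigma^2$. For $0\le u\le1$ we have
$$\varphi^2u^2+(1-u^2)^2\ge1,\qquad\varphi^2u^2+m^2(1-u)^2\ge1,$$
$$\varphi^2u^2+(1-u^2)^2+m^2(1-u)^2\le\varphi^2.$$
The first inequality uses $\varphi^2\ge2$. The second is the Cauchy–Schwarz inequality with $\varphi^{-2}+m^{-2}=1$. For the third, bound both $(1-u^2)^2$ and $(1-u)^2$ by $1-u^2$. On the second piece $u=0$, so $\|\xi\|^2+A^2=1$ and $B=m$. In both cases (4.1) yields (P1).

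For fixed $\sigma$, the vector $\xi$ is uniformly continuous in $x/r$ near $M$, uniformly in the parameters. On $M$, its tangential projection is the gradient of the restriction, and it differs from $\xi$ by $O(\sigma)$. This proves (P3). The restriction depends only on the parameters, $r$, and $p$, and it is at least $r\cos\theta\sin(\sigma^2)$. Its radial derivative gives (P2).

*The third piece.* Write $x'=(v,q)$, and let $y'$ be the last coordinate of $z(x)$. The two endpoint functions are
$$\sqrt{\|x'\|^2+\sigma^2y'^2}-m\sqrt{y'^2+\sigma^2\|q\|^2},\qquad\sqrt{\|x'\|^2+\sigma^2y^2}-m\sqrt{y^2+\sigma^2\|x'\|^2}.$$
Both gradients have norm at most $\varphi+O(\sigma)$. Where $\|x'\|\ge|y|$, both have component $1+O(\sigma)$ along $x'$. Where $|y|\ge\|x'\|$, both have last coordinate $-m\operatorname{sign}y+O(\sigma)$. So (P1) holds for their convex combinations.

On a sufficiently thin $N(\epsilon_0)$ we have $\|q\|+|y|=O(\sigma^2)r$. There the two gradients are $\hat v-m\nabla\tau+O(\sigma)$ and $\hat v+O(\sigma)$. On $M$, each function is $r$ times a constant of the form $1+O(\sigma)$. This gives (P2), (P3), and the first part of (P4).

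*The subspace.* Fix a unit vector $q_0\in Q$ and put
$$W=\Big\{x:\ q=\sigma^2p\,q_0,\quad y=\frac{\varphi p}{m-2\sigma}\Big\}.$$
On $W$, with $\psi=\sigma^2$, we have $k\le\sigma^2\|v\|+\rho\le2\sigma^2r+\sigma|y'|$. Since $m-2\sigma\ge1$,
$$m\tau-2k\ge(m-2\sigma)|y'|-4\sigma^2r\ge(m-2\sigma)(y+4\sigma^2r)-4\sigma^2r\ge\varphi p.$$
So the maximizer is $u=1$, and $F^{1,\sigma^2}=-\varphi p$ on $W$. This functional has norm $\varphi/\sqrt{1+\varphi}+O(\sigma)=1+O(\sigma)$ on $W$.

Finally, $\|q\|=\sigma^2|p|$ and $4\sigma^2r\le|y'|+2|p|$ on $W$. Thus $W$ misses $N(\epsilon_0)$ for small $\epsilon_0$. ∎

The second path works at the smaller ratio $\sqrt2$, at the cost of one more descending dimension.

**Lemma 5.2.** *For $\Lambda=\sqrt2$, small $\sigma$, and every $j\ge1$, there is an admissible path with $j'=j+1$. Its constant $c$ is independent of $j$.*

*Proof.* Here $m=1$. Take $\theta=0$, so that $M=V\setminus\{0\}$. Let $V$ be a copy of $Z_1$, with functions $\rho_V,\tau_V,s_V$ and last coordinate vector $n$. Then $X\cong Z_{j+1}$ and
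$$s_{j+1}=\sqrt{\rho_V^2+\rho^2}-\sqrt{\tau_V^2+\tau^2}.$$
Choose $w,e\in V$ so that $n,w,e$ are orthonormal, and let $V_0$ be their span. Put $\ell(x)=\langle w,x\rangle$ and $d(x)=\operatorname{dist}(x,\mathbb Re)$. Let $\alpha\in[0,\pi/2]$ be a smooth function of $d/r$ that vanishes for small $d/r$ and equals $\pi/2$ for $d/r\ge1/2$. By letting it vary slowly in $\log(d/r)$, we arrange that $d\|\nabla\alpha\|\le\sigma$.

We describe the path backward, starting from $s_{j+1}$, and check (P2) at the end.

*First piece.* Decrease $\psi$ from $\pi/2$ to $\sigma$ in
$$F^\psi=k_\psi(\rho_V,\rho)-k_\psi(\tau_V,\tau).$$
If $\chi,\chi'$ are the two maximizers, the gradient is
$$\sin\chi\,\nabla\rho_V-\sin\chi'\,\nabla\tau_V+\cos\chi\,\nabla\rho-\cos\chi'\,\nabla\tau,$$
where the first two terms are absent if $v=0$. The four vectors are orthogonal up to $O(\sigma)$, so the squared norm is at most $2+O(\sigma)$.

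For the lower bound, suppose that $\rho\ge\tau$; the other case is symmetric. If $\rho_V\ge\tau_V$, the squared norm is at least $\sin^2\chi+\cos^2\chi-O(\sigma)$. If $\rho_V\le\tau_V$, then $\chi\le\chi'$, and it is at least $\sin^2\chi'+\cos^2\chi-O(\sigma)$. This proves (P1).

Near $M$, both angles equal $\psi+O(\sigma)$, and $F^\psi|_V=s_V\sin\psi$. So (P3) holds with $A=B=\cos\psi$, as does the first part of (P4).

*Second piece.* The function $F^\sigma-s_j(z)$ has gradient $O(\sigma)$. For unit vectors $n_1,n_2\in V_0$ and numbers $a_1,a_2\in[0,1)$, put
$$h_i=a_i-\langle n_i,x\rangle/r,\qquad K=rh_1h_2.$$
We require the two closed caps $\{h_i\le0\}$ in the unit sphere of $V$ to be disjoint.

Start with $n_1=-n_2=n$ and $a_1=a_2=1/\sqrt2$, and interpolate linearly from $F^\sigma$ to $s_j(z)+\sigma K$. For these initial caps,
$$s_V=\frac{2(1-\sigma^2)r}{\rho_V+\tau_V}\,K\quad\text{on }M.\tag{5.1}$$
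Next move the caps, keeping them disjoint, until the first is the hemisphere $\{\ell\le0\}$ and the second lies in the interior of $\{\alpha=0\}$. To do so, shrink both, move their centers along noncolliding paths in the sphere of $V_0$, and enlarge the first. We end with
$$F^*=s_j(z)+\sigma\ell h_2.$$
Throughout this piece, the function differs from $s_j(z)$ by a function of Lipschitz rank $O(\sigma)$. Hence (P1) and (P3) hold with $A=B=1$.

*Third piece.* Increase $t$ from $0$ to $1$ in
$$\ell\sin(t\alpha)+F^*\cos(t\alpha).$$
Since $|\ell|$ and $|F^*|$ are $O(d)$, the gradient is
$$w\sin(t\alpha)+(\nabla\rho-\nabla\tau)\cos(t\alpha)+O(\sigma).$$
The restriction to $M$ has gradient $w\sin(t\alpha)+O(\sigma)$. Now (4.1) and the uniform continuity of $\alpha$ on the unit sphere give (P1) and (P3).

The final function equals $\ell$ on $e^\perp$. Take a linear isometry $J:V\to Q$. The rest of (P4) holds with
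$$W=\{(v,\sigma Jv,0):v\in V,\ v\perp e\}.$$

*Property (P2).* By homogeneity, each restriction to $M$ has nonzero gradient wherever its value is nonzero. We check the zeros on each piece.

- On the first piece, the restriction is $s_V\sin\psi$, whose gradient never vanishes.
- On the second, it is a positive smooth multiple of $h_1h_2$, by (5.1). At a zero exactly one factor vanishes, and that factor has nonzero gradient.
- On the third, it is $\ell\,\big(\sin(t\alpha)+\sigma h_2\cos(t\alpha)\big)$. The second factor is positive outside the second cap and equals $\sigma h_2$ near that cap. So the same reasoning applies.

All these restrictions are independent of $j$. The norm of their gradient is a positive continuous function of the path parameter and the projection of $v/r$ onto $V_0$. Compactness gives the constant $c$. ∎

**Theorem 5.3.** *Let $H$ be an infinite-dimensional Hilbert space. In each of the following cases there is an everywhere Gâteaux differentiable function $f:H\to\mathbb R$ with $1\le\|\nabla f\|\le L$ on $H$, with $S\ne\emptyset$, and with the stated property.*

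(i) *If $L>\varphi$, then $S$ is disconnected.*

(ii) *If $L>\sqrt2$, then $S$ is not contractible, so $f$ has no continuous error bound.*

(iii) *If $1<L<\sqrt2$ and $0<\nu<(2-L^2)^{-1/2}$, then $f$ has no continuous error bound with constant $\nu$.*

*Proof.* We may assume that $H$ is separable, since the examples extend by composition with an orthogonal projection.

Take $\Lambda=\varphi$ for (i) and $\Lambda=\sqrt2$ for (ii). Choose $\delta$ with $(\Lambda+\delta)/(1-2\delta)\le L$, and then fix a sufficiently small $\sigma$. In case (i), Proposition 4.4 and Lemma 5.1 give
$$\beta_1\ge\min\big\{1-\delta,(\beta_1^2+c^2/8)^{1/2}\big\},$$
which forces $\beta_1\ge1-\delta$. In case (ii), Proposition 4.4 and Lemma 5.2 give
$$\beta_{j+1}^2\ge\min\big\{(1-\delta)^2,\ \beta_j^2+c^2/8\big\}\qquad\forall j\ge1,$$
so $\beta_j\ge1-\delta$ for some $j$.

In either case, dividing a suitable filling by $1-2\delta$ gives a function $g$ on $Z_j$ with $1\le\|\nabla g\|\le L$. Outside a bounded set, $g$ is a positive multiple of $s_j$. Therefore
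$$\inf_qg(q,0)>-\infty,\qquad g(0,y)\to-\infty\quad\text{as }\|y\|\to\infty.\tag{5.2}$$
Let $f=g+C$, with $C$ so large that $f>0$ on $\{y=0\}$. For large $r_1$, the set $S$ contains the sphere $\{(0,y):\|y\|=r_1\}$. The map $(q,y)\mapsto(0,r_1y/\|y\|)$ retracts $S$ onto this finite-dimensional sphere. Thus $S$ is not contractible, and it is disconnected when $j=1$. This proves (i) and (ii).

For (iii), choose $\gamma>0$ with $2-L^2<\gamma^2<\min\{1,\nu^{-2}\}$. Then
$$L':=\sqrt{\frac{L^2-\gamma^2}{1-\gamma^2}}>\sqrt2.$$
Take $g$ as above with $1\le\|\nabla g\|\le L'$, and define on $\mathbb R\oplus Z_j$
$$f(p,q,y)=\gamma p+\sqrt{1-\gamma^2}\,g(q,y).$$
Then $1\le\|\nabla f\|\le L$. Suppose that $R$ realizes a continuous error bound with constant $\nu$, and fix $p>0$. By (5.2), the map sending $y$ to the $\mathbb R^j$-component of $R(p,0,y)$ is the identity outside a ball. By Brouwer's theorem it vanishes at some $y$.

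For this point $x=(p,0,y)$, we have $R(x)=(p',q',0)\in S$. By (5.2), there is $C>0$, independent of $p$, such that $p'\le C$ and $f(x)\le\gamma p+C$. Hence
$$p-C\le\|R(x)-x\|\le\nu(\gamma p+C).$$
Letting $p\to\infty$ gives $\nu\gamma\ge1$, contrary to the choice of $\gamma$. ∎

*Remark 5.1.* For $\sqrt2<L<\varphi$, the solution set in (ii) is connected by Theorem 3.2, yet it is not a retract of $H$. Every function in Theorem 5.3 satisfies the ordinary error bound $d_S\le f_+$.

*Remark 5.2.* In the nonsmooth class, the constant in Theorem 3.1 is sharp already in $\mathbb R^3$. Put $\gamma=\sqrt{a^2+b^2-L^2}$. The function
$$\gamma p+\sqrt{L^2-a^2}\,|q|-\sqrt{L^2-b^2}\,|y|$$
has type $(a,b,L)$. When $b<L$, the argument for (iii) shows that any continuous error bound has $\nu\ge1/\gamma$. When $b=L$, the same conclusion follows from $d_S(p,0,0)=p$ for $p>0$.
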